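\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\supp}{supp}

\title{On Weakly Complete Verifiers and the Cost of Soundness\\ in Chain-of-Thought Reasoning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A trustable Chain-of-Thought verifier must, on most problems, reject every faulty reasoning trace and accept a fraction $\gamma$ of the correct ones. Balcan, Blum, Li and Sharma showed that learning such a verifier for a class $H$ from random correct traces can take $\Omega(|H|)$ examples when $\gamma=1/2$. A rejected prover can try again at no cost in soundness, so much smaller values of $\gamma$ are also useful. We determine how much they help when the correct traces are uniform or come from a known base prover. For finite classes, the worst-case sample complexity at error $\epsilon$ and constant confidence is $\Theta\big(\frac1\epsilon(|H|/\ln\frac1\gamma+\ln|H|)\big)$ for every $\gamma$. We then show that every class of finite VC dimension has a \emph{retry exponent} $\kappa$. At failure probability $\alpha$, completeness $\alpha^{\kappa+o(1)}$ is achievable, at the ordinary PAC rate for each fixed exponent above $\kappa$, while no sample size guarantees completeness above $\alpha^\kappa$. We compute $\kappa$ exactly for linear and ReLU verifiers, and prove that its possible values are exactly $\{0\}\cup[1,\infty]$.
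\end{abstract}

\section{Introduction}

A learned verifier for Chain-of-Thought reasoning is typically used in a loop: a prover submits a trace, and submits another if the first is rejected. Small error on random traces says little about the trace that finally gets through. For this reason, Balcan, Blum, Li and Sharma \cite{BBLS25} introduced \emph{trustable} verifiers, which on most problems accept no faulty trace at all.

This guarantee is expensive when problems have many correct proofs and the learner sees one random proof per problem. To learn a sound verifier that accepts half of the correct proofs, $\Omega(|H|)$ examples can be necessary, where $H$ is the verifier class. Ordinary PAC learning would need only $O(\log|H|)$. The authors of \cite{BBLS25} ask whether other assumptions or forms of interaction avoid this bound.

The loop itself suggests a way out. Soundness holds for all traces at once, so repeated attempts cannot damage it. A verifier that accepts only a fraction $\gamma$ of the correct proofs merely multiplies the expected number of attempts by $1/\gamma$. One might therefore hope to replace training examples by retries. The lower bounds of \cite{BBLS25} leave this open, since for small $\gamma$ they apply only to proper learners.

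In this work we determine how far this idea goes. For worst-case classes, retries save only a factor of $\ln(1/\gamma)$. For natural classes there is a threshold in $\gamma$. Above it the linear lower bound persists, and a constant factor below it logarithmically many examples suffice.

\subsection{Contributions}

Below, $T$ is the length of a trace, and $\alpha$ is the probability that the learned verifier fails to be both sound and $\gamma$-complete on a new problem. The correct traces are uniform or, more generally, are drawn from a known base prover conditioned on correctness.

\begin{itemize}
\item We show that the worst-case sample complexity of finite classes is $\Theta\big(\frac1\epsilon(|H|/\ln\frac1\gamma+\ln|H|)\big)$ at constant confidence, for all $\gamma\in(0,1)$ (Theorems \ref{thm:finite-upper} and \ref{thm:finite-lower}). The optimal learner adds one self-generated proof to its training set and takes the closure.
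\item We define a combinatorial exponent $\kappa(H)$ and prove that, for every VC class, the best achievable completeness is $\alpha^{\kappa+o(1)}$ (Theorem \ref{thm:main}). For each $p>\kappa$, completeness $\Omega(\alpha^p)$ takes only $\tilde O(1/\alpha)$ examples.
\item We locate the threshold up to a constant factor for three natural families (Theorem \ref{thm:natural}). For the sliding-window linear verifiers of \cite{BBLS25} it is $\alpha^{\lfloor T/2\rfloor}$, for every window length of at least two. For steps embedded in $\R^n$, it is $\alpha^{T\lfloor n/2\rfloor}$ for linear verifiers and $\alpha^{Tn}$ for ReLU networks.
\item We show that the exponents of VC classes are exactly $\{0\}\cup[1,\infty]$, and that $\infty$ occurs in VC dimension two. Forbidding a fixed pattern of rejections forces a finite exponent if and only if the pattern is a forest (Theorems \ref{thm:forest} and \ref{thm:spectrum}).
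\end{itemize}

\subsection{Related work}

{\it Learning verifiers.} The closest work is \cite{BBLS25}. At constant confidence, it gives an upper bound of $O(|H|/((1-\gamma)\epsilon))$ for arbitrary reasoners. For uniform reasoners it gives lower bounds of $\Omega(|H|)$, for proper learners and for $\gamma=1/2$. The proof of our Theorem \ref{thm:finite-upper} builds on its union bound over version spaces. The follow-up \cite{BBFLS26} avoids a linear bound in an online model, where the learner is told about its errors and may make some soundness mistakes. Our learners never see a faulty trace.

{\it Learning with one-sided error.} Learning from positive examples without false positives goes back to \cite{Val84,Nat87}. When completeness must approach one, it is governed by the closure algorithm and the VC dimension of the intersection closure \cite{HSW90,Kiv95}, or equivalently by a centered star number \cite{Han24}. Halfspaces in the plane are not learnable in that sense, although membership queries make them so \cite{HMVZ26}. For a single problem, the classically learnable classes are those with $\kappa=0$, and our exponent grades the remaining ones. Reliable weak learners with small coverage appear in \cite{HKLM20}, where the learner can make queries.

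{\it Learning from correct answers.} Logarithmically many demonstrations suffice to generate one correct answer \cite{JLB25}. With uniform demonstrations they also give good average precision and recall \cite{CMMS24}, and our maximum likelihood step plays the same role as in that work. Neither guarantee provides a large set of answers that contains no faulty one.

{\it Homogeneous rectangles.} Finiteness of $\kappa$ is a sparse, weighted form of the strong Erd\H{o}s--Hajnal property, which is known for semi-algebraic relations \cite{APPRS05} and for bipartite graphs that exclude a forest \cite{SSS23}. The halfspace containers of \cite{BKMS21} are related. We use the theorem of \cite{SSS23} and the cutting lemmas of \cite{CF90,Mat92} as black boxes.

\section{Setup and Definitions}

Let $X$ be a countable set of problems, $\Sigma$ a set of reasoning steps, and $Y=\Sigma^T$ the set of traces. A verifier is a map $h:X\times\Sigma^{\le T}\to\{\mathrm{YES},\mathrm{NO}\}$. It \emph{accepts} a trace if it says YES on every prefix, and \emph{rejects} it otherwise. Let $C_h(x)\subseteq Y$ be the set of traces that $h$ accepts for $x$. The correct traces are $g(x)=C_{h^*}(x)$ for an unknown target $h^*\in H$.

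A \emph{base prover} $\pi$ assigns to each problem $x$ a finitely supported distribution $\pi_x$ on $Y$. Write
\[
\mu_{h,x}=\pi_x(\,\cdot\mid C_h(x)).
\]
A distribution $D$ on $X$ and a target $h^*$ are \emph{admissible} if $\pi_x(g(x))>0$ for all $x\in\supp D$. The training set consists of $m$ independent pairs $(x_i,\tau_i)$ with $x_i\sim D$ and $\tau_i\sim\mu_{h^*,x_i}$. Thus the data are the outputs of a base model that survived expert review. When $\Sigma$ is finite and $\pi_x$ is uniform, this is the uniform case of $\gamma$-TVPAC learning \cite[Definition 4.8]{BBLS25}.

The learner knows $H$ and $\pi$, may be randomized, and outputs a set $A(x)\subseteq Y$ for every $x$. The corresponding verifier says YES to exactly the prefixes of members of $A(x)$.

\begin{definition}[Success and risk]
The output \emph{succeeds} on $x$ at completeness $\gamma$ if $A(x)\subseteq g(x)$ and $\mu_{h^*,x}(A(x))\ge\gamma$. The \emph{risk} is the probability that it does not succeed, over the sample, the learner's coins and a fresh $x\sim D$. A learner \emph{achieves} $(\gamma,\alpha)$ if its risk at completeness $\gamma$ is at most $\alpha$ for all admissible $D$ and $h^*$.
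\end{definition}

The $(\epsilon,\delta)$ guarantee of \cite{BBLS25} asks that, with probability at least $1-\delta$, the output succeed on a set of problems of $D$-measure at least $1-\epsilon$. By Markov's inequality, risk $\epsilon\delta$ implies this guarantee. When $D$ is a point mass, the guarantee is the same as risk $\delta$.

\begin{remark}
Some knowledge of the reasoner is needed for a small $\gamma$ to help. Let $T=1$ and $\Sigma=[N]$, and let $h_i$ reject only the step $i$. Choose the target $h_{i^*}$ uniformly, and let $D$ be uniform on $10m$ problems. Suppose the reasoner always gives the same proof of each problem, chosen independently and uniformly from the correct ones. If $m\le(N-1)/10$, then with probability at least $0.8$ neither the test problem nor its proof $\tau$ occurs in the sample. In that case $\tau$ and $i^*$ are exchangeable, and success requires accepting the first and rejecting the second. So the risk is at least $0.4$ for every $\gamma>0$.
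\end{remark}

\begin{table}[t]
\centering\small
\begin{tabular}{lcc}
\toprule
Verifier class & Best completeness at risk $\alpha$ & Theorem\\
\midrule
Any class of finite VC dimension & $\alpha^{\kappa(H)+o(1)}$ & \ref{thm:main}\\
Sliding-window linear thresholds & $\Theta(\alpha^{\lfloor T/2\rfloor})$ & \ref{thm:natural}\\
Linear thresholds on steps in $\R^n$ & $\Theta(\alpha^{T\lfloor n/2\rfloor})$ & \ref{thm:natural}\\
ReLU networks on steps in $\R^n$ & $\Theta(\alpha^{Tn})$ & \ref{thm:natural}\\
Worst class of VC dimension two & $0$ & \ref{thm:forest}\\
\bottomrule
\end{tabular}
\caption{The best completeness achievable with a sample size that does not depend on the base prover. Constants may depend on the class, but not on $\alpha$.}
\end{table}

\section{Finite Verifier Classes}

The algorithm of \cite{BBLS25} intersects all verifiers that are consistent with the sample. With few examples, this intersection may be empty on a new problem. Algorithm \ref{alg:anchor} first writes one proof of the new problem itself, and treats that proof as a training example. The proof is drawn once per problem and stays fixed while the prover retries.

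\begin{algorithm}[h]
\caption{Closure with One Self-Generated Proof}\label{alg:anchor}
\begin{algorithmic}[1]
\REQUIRE Sample $S=((x_i,\tau_i))_{i\le m}$, finite class $H$, base prover $\pi$.
\STATE $H_S\gets\{h\in H:\tau_i\in C_h(x_i)\text{ for all }i\}$.
\STATE Choose $\hat h\in H_S$ maximizing $\Lambda(h)=\prod_i\mu_{h,x_i}(\tau_i)$.
\STATE For each $x$, draw $\hat\tau_x\sim\mu_{\hat h,x}$. If $\pi_x(C_{\hat h}(x))=0$, set $A(x)=\emptyset$ instead.
\STATE {\bf return} $A(x)=\bigcap\{C_h(x):h\in H_S,\ \hat\tau_x\in C_h(x)\}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:finite-upper}
Let $|H|=N$. For every base prover and every $\gamma\in(0,1)$, Algorithm \ref{alg:anchor} has risk at most
\[
\frac{N\ln 2}{(m+1)\ln(1/\gamma)}+\frac{2(1+\ln N)}{m}.
\]
Hence $O\big(\frac1{\epsilon\delta}(N/\ln\frac1\gamma+\ln N)\big)$ examples give the $(\epsilon,\delta)$ guarantee.
\end{theorem}

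\begin{proof}
{\it The generated proof is nearly a true example.} This is the standard analysis of maximum likelihood. Let $\Delta_x(h)$ be the total variation distance between $\mu_{h,x}$ and $\mu_{h^*,x}$, and let $\Delta(h)=\E_{x\sim D}\Delta_x(h)$. If $\pi_x(C_h(x))=0$, put $\mu_{h,x}=0$ and $\Delta_x(h)=1$. Set $u=\mu_{h,x}(g(x))$ and $v=\mu_{h^*,x}(C_h(x))$. Both distributions are conditionings of $\pi_x$, so $\Delta_x(h)=1-\min(u,v)$ and
\[
\sum_\tau\sqrt{\mu_{h,x}(\tau)\mu_{h^*,x}(\tau)}=\sqrt{uv}\le1-\Delta_x(h)/2.
\]
Therefore $\Pr[\Lambda(h)\ge\Lambda(h^*)]\le\E\sqrt{\Lambda(h)/\Lambda(h^*)}\le e^{-m\Delta(h)/2}$. A union bound gives $\Pr[\Delta(\hat h)>t]\le Ne^{-mt/2}$, and integrating gives $\E\Delta(\hat h)\le2(1+\ln N)/m$.

Let $x_{m+1}$ be the test problem. Replacing the generated proof by a fresh $\tau_{m+1}\sim\mu_{h^*,x_{m+1}}$ changes the risk by at most $\E\Delta(\hat h)$. We make this replacement.

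{\it The closure is large at a training problem.} For $V\subseteq H$, let $A_V(x)=\bigcap_{h\in V}C_h(x)$ and
\[
W_V=\prod_{i=1}^{m+1}\frac{\mathbb I[\tau_i\in A_V(x_i)]}{\mu_{h^*,x_i}(A_V(x_i))},
\]
with $0/0=0$. The factors are independent with mean at most one, so $\E W_V\le1$. Let $U$ be the set of verifiers that accept all $m+1$ examples. The output is $A_U(x_{m+1})$, and it is sound because $h^*\in U$. All indicators in $W_U$ equal one. By symmetry of the examples and Jensen's inequality,
\[
(m+1)\,\E\ln\frac1{\mu_{h^*,x_{m+1}}(A_U(x_{m+1}))}=\E\ln W_U\le\ln\sum_{V\subseteq H}\E W_V\le N\ln2.
\]
The logarithm on the left is nonnegative, so Markov's inequality gives the first term of the bound.
\end{proof}

\paragraph{Lower bound.} The dependence on $N$, $\gamma$ and $\epsilon$ is optimal, even for improper learners and uniform reasoners.

\begin{theorem}\label{thm:finite-lower}
Let $N\ge4$, $\gamma\in(0,1)$, $\epsilon\le1/8$ and $\delta\le1/100$. There is a class of at most $N$ verifiers for which, with the uniform base prover, the $(\epsilon,\delta)$ guarantee requires $\Omega\big(\frac1\epsilon(N/\ln\frac1\gamma+\ln N)\big)$ examples.
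\end{theorem}

\begin{proof}
First take $\lfloor\log_2N\rfloor$ problems, $Y=\{0,1\}$, and all verifiers that accept exactly one trace per problem. Succeeding on a problem reveals its correct trace. So the PAC lower bound of $\Omega(d/\epsilon)$ for VC dimension $d\ge2$ \cite{EHKV89} gives $\Omega((\ln N)/\epsilon)$. Put $q=\lfloor N/(4\ln\frac1\gamma)\rfloor$. If $q<2$, we are done.

Otherwise it remains to give a class that needs $\Omega(q/\epsilon)$ examples. Let $Y=[q]^N$ and $X=\{x,x'\}$, with $D(x)=2\epsilon$. On $x'$ every verifier accepts everything. On $x$, the verifier $h_i$ rejects exactly the traces whose $i$th step is $1$. A set that is sound on $x$ for $j$ targets has uniform measure at most $(1-1/q)^j$. If it is also $\gamma$-complete for one of them, then $\gamma\le(1-1/q)^{j-1}$. So any fixed set succeeds on $x$ for at most $1+q\ln\frac1\gamma\le N/2$ targets.

Under any target, one example is within total variation distance $2\epsilon/q$ of an example whose trace is uniform on $Y$. Hence, for a uniformly random target, the learner succeeds on $x$ with probability at most $1/2+2\epsilon m/q$. Since $D(x)>\epsilon$, this probability must be at least $1-\delta$. Thus $m\ge q/(8\epsilon)$.
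\end{proof}

In the worst case, therefore, a sample of size polylogarithmic in $N$ forces $\exp(\tilde\Omega(N))$ retries. Structured classes can behave very differently, as we show next.

\section{The Retry Exponent}

\paragraph{Goal:} Given a possibly infinite class $H$ and a risk $\alpha$, we seek the largest completeness achievable with a sample size that does not depend on the base prover. Such a bound is also independent of the number of steps that the prover uses.

\begin{definition}[Retry exponent]
A \emph{configuration} $(x,\mu,\nu)$ consists of a problem $x$ and finitely supported distributions $\mu$ on $Y$ and $\nu$ on $H$. Its \emph{rejection rate}, and the \emph{exposure} of a set $A\subseteq Y$, are
\[
b=\Pr_{\tau\sim\mu,\,h\sim\nu}[\tau\notin C_h(x)],\qquad \ex(A)=\Pr_{h\sim\nu}[A\not\subseteq C_h(x)].
\]
We call $\mu(A)$ the \emph{mass} of $A$. For $\beta,\alpha\in(0,1)$, let $\rho_H(\beta,\alpha)$ be the largest $r\in[0,1]$ such that every configuration with $b\le\beta$ has a set of mass at least $r$ and exposure at most $\alpha$. The \emph{retry exponent} of $H$ is
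\[
\kappa(H)=\inf_{\beta,\alpha\in(0,1)}\frac{\ln\rho_H(\beta,\alpha)}{\ln\alpha}\in[0,\infty].
\]
\end{definition}

By definition $\rho_H(\beta,\alpha)\le\alpha^{\kappa(H)}$, where $\alpha^\infty=0$. The exponent is finite exactly when some $\rho_H(\beta,\alpha)$ is positive. In words, whenever rejections are rare enough, some constant fraction of the verifiers must all accept the same constant fraction of the traces.

\subsection{A threshold for every class of finite VC dimension}

\begin{theorem}\label{thm:main}
Let $H$ have VC dimension $1\le d<\infty$ and retry exponent $\kappa$.
\begin{enumerate}
\item[(a)] Let $\alpha\in(0,1)$ and $\gamma>\alpha^\kappa$. For every $m$ there is a base prover for which no learner with $m$ examples achieves $(\gamma,\alpha)$, even if $D$ is a known point mass.
\item[(b)] For every $p>\kappa$ there is $c\in(0,1]$ such that, for every base prover and every $\alpha\in(0,1)$, some learner achieves $\big(\frac c2(\frac\alpha2)^p,\alpha\big)$ with
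\[
O\left(\frac1{c\alpha}\min\left\{\ln(2|H|),\ d\ln\frac{2T}{c\alpha}\right\}\right)
\]
examples. The implied constant is absolute, and the same $c$ works for all subclasses of $H$.
\end{enumerate}
\end{theorem}

The proof has three parts. We first show that any learner yields a large set of small exposure.

\begin{lemma}\label{lem:lower}
Let $(x,\mu,\nu)$ have rejection rate $b$, let $\pi_x=\mu$, and let $D$ be the point mass at $x$. Suppose a learner with $m$ examples has risk at most $\alpha$ at completeness $\gamma$ for all admissible targets in $\supp\nu$. Let $\eta\in(0,1)$ and $\alpha'=\alpha+(m+1/\eta)b$. If $\alpha'<1$, then some set has mass at least $(1-\eta)\gamma$ and exposure at most $\alpha'$.
\end{lemma}

\begin{proof}
Let $r_h=\mu(Y\setminus C_h(x))$, so that $\E_\nu r_h=b$. Say that $A$ \emph{serves} $h$ if $r_h\le\eta$ and $A$ succeeds for the target $h$. Run the learner on $m$ independent draws from $\mu$, and let $A$ be its output at $x$. If $r_h\le\eta$, this input is within total variation distance $mr_h$ of a true sample for $h$. So $A$ fails to serve an independent $h\sim\nu$ with probability at most $b/\eta+\alpha+mb=\alpha'$. Fix an outcome $A$ that serves a set of verifiers of $\nu$-measure at least $1-\alpha'>0$. Then $\ex(A)\le\alpha'$, and any served $h$ gives $\mu(A)=(1-r_h)\mu_{h,x}(A)\ge(1-\eta)\gamma$.
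\end{proof}

Next, a bound on $\rho_H$ at one scale gives a bound at every scale. The rejection rate only needs to be linear in the exposure, which is the source of the $1/\alpha$ rate.

\begin{lemma}\label{lem:amplify}
For every $p>\kappa(H)$ there is $c\in(0,1]$ such that
\begin{equation}\label{eq:rect}
\rho_H(c\alpha,\alpha)\ge c\alpha^p\qquad\text{for all }\alpha\in(0,1).
\end{equation}
\end{lemma}

\begin{proof}
Choose $\beta,a\in(0,1)$ with $\rho_H(\beta,a)\ge a^p$, and put $c=\min(\beta a,a^p)/2$. Given $\alpha$, choose $j\ge1$ with $a\alpha<a^j\le\alpha$. Take a configuration with $b\le c\alpha\le\beta a^j/2$. Let $A_0$ be the set of traces that are rejected with $\nu$-probability at most $\beta a^j$. By Markov's inequality, $\mu(A_0)\ge1/2$. Let $B_0=H$.

We maintain $A_i\subseteq A_0$ and $B_i\subseteq H$ such that $\mu(A_i)\ge a^{ip}/2$, $\nu(B_i)\le a^i$, and every verifier outside $B_i$ accepts all of $A_i$. Stop as soon as $\nu(B_i)\le a^j$. Before that, conditioning $\mu$ on $A_i$ and $\nu$ on $B_i$ gives rejection rate at most $\beta$. So some $A_{i+1}\subseteq A_i$ has conditional mass at least $a^p$ and conditional exposure at most $a$. Let $B_{i+1}$ consist of the members of $B_i$ that reject some trace of $A_{i+1}$.

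The process stops at some $i\le j$. Then $\ex(A_i)\le\alpha$ and $\mu(A_i)\ge a^{jp}/2\ge c\alpha^p$.
\end{proof}

Finally, we turn \eqref{eq:rect} into a learner. The difficulty is that the test problem has typically never been seen, so the learner has no correct proof of it.

\begin{lemma}\label{lem:upper}
If $H$ has VC dimension $1\le d<\infty$ and satisfies \eqref{eq:rect}, then the conclusion of Theorem \ref{thm:main}(b) holds with the same $c$ and $p$.
\end{lemma}

\begin{proof}
Property \eqref{eq:rect} passes to subclasses, so it suffices to treat $H$. Put $a=\alpha/2$ and $r=ca^p$. Every configuration has a set $A\subseteq\supp\mu$ with
\begin{equation}\label{eq:linear}
\mu(A)\ge r,\qquad \ex(A)\le a+b/c.
\end{equation}
Indeed, apply \eqref{eq:rect} at $\max(a,b/c)$ if this is less than one, and otherwise take $A=\supp\mu$.

{\it A finite game.} Fix a table of problems with $m$ rows and two columns. An adversary picks $h\in H$ with $\pi_x(C_h(x))>0$ for all $x$ in the table. Uniform bits $\sigma\in\{0,1\}^m$ then mark one entry of each row as revealed and the other as hidden. The player sees $\sigma$ and an independent trace from $\mu_{h,x}$ for each revealed entry $x$. It outputs a set $A_i\subseteq\supp\pi_x$ for the hidden entry $x$ of each row $i$. It pays the fraction of these sets that fail for $h$ at completeness $r/2$. Only the behavior of $h$ on finitely many traces matters, so we keep one verifier for each behavior, and the game is finite.

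{\it Playing against a prior.} Fix a mixed strategy of the adversary. The player computes the posterior $\nu$ of $h$ and draws $\hat h\sim\nu$. For the hidden entry $x$ of row $i$, it takes $A_i$ from \eqref{eq:linear} for the configuration $(x,\mu_{\hat h,x},\nu)$. Let $b_i$ be the rejection rate of this configuration, and let $u_i=\mu_{h,x}(Y\setminus C_{\hat h}(x))$. Given the player's observations, $h$ and $\hat h$ are independent with law $\nu$. Therefore
\[
\E b_i=\E\,\mu_{\hat h,x}(Y\setminus C_h(x))=\E u_i,\qquad \Pr[A_i\not\subseteq C_h(x)]\le a+\E u_i/c.
\]
We always have $A_i\subseteq C_{\hat h}(x)$. If also $A_i\subseteq C_h(x)$, then
\[
\mu_{h,x}(A_i)=\mu_{\hat h,x}(A_i)\,\frac{\pi_x(C_{\hat h}(x))}{\pi_x(C_h(x))}\ge r(1-u_i).
\]
Since $\Pr[u_i>1/2]\le2\E u_i$, row $i$ fails with probability at most $a+3\E u_i/c$.

{\it Bounding $\sum_i\E u_i$.} Draw traces for all $2m$ entries before drawing $\sigma$. The choice of $\hat h$ does not use the hidden traces, so $\sum_i\E u_i$ is the expected number of hidden traces that $\hat h$ rejects. Also, $\hat h$ accepts every revealed trace. By Sauer's lemma applied to the $2mT$ prefixes, for $m\ge d$ the class has at most $\Pi=\min\{|H|,(2emT/d)^d\}$ acceptance patterns on these traces. A fixed pattern with at least $j$ rejections has all of them hidden with probability at most $2^{-j}$. Thus
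\[
\sum_i\E u_i\le\sum_{j\ge1}\min(1,\Pi2^{-j})\le\log_2\Pi+2.
\]
By the minimax theorem, each table has a randomized strategy whose expected payment against every $h$ is at most
\begin{equation}\label{eq:value}
a+\frac{3(\log_2\Pi+2)}{cm}.
\end{equation}

{\it The learner.} Take $2m$ examples, and draw $\sigma$ and $I\in[m]$ uniformly. Put the first $m$ training problems in the revealed positions and the others in the hidden positions. To define $A(x)$, replace the hidden entry of row $I$ by $x$, run the strategy for that table on the first $m$ traces, and output $A_I$. Output $\emptyset$ if the adversary has no move for that table. For $x\sim D$, the table has i.i.d.\ entries and is independent of $(\sigma,I)$. So the risk is at most \eqref{eq:value}, which is at most $\alpha$ for $m$ of the stated order.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Part (b) follows from Lemmas \ref{lem:amplify} and \ref{lem:upper}. For (a), choose $\eta\in(0,1)$ and $a\in(\alpha,1)$ with $(1-\eta)\gamma>a^\kappa$. Put $\beta=(a-\alpha)/(m+1/\eta)$. Since $\rho_H(\beta,a)\le a^\kappa$, some configuration with $b\le\beta$ has no set of mass at least $(1-\eta)\gamma$ and exposure at most $a$. Apply Lemma \ref{lem:lower} to it.
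\end{proof}

\subsection{Exact exponents for linear and neural verifiers}

We consider three families, each with an associated number $p$.
\begin{itemize}
\item {\it Sliding-window linear verifiers} \cite[Example B.2]{BBLS25}, with $p=\lfloor T/2\rfloor$. Here $X\subseteq\R$, $\Sigma=\R$ and $T\ge2$. A verifier says YES if an affine function of $x$ and the last $\ell\ge2$ steps is nonnegative. Missing steps count as zero.
\item {\it Linear verifiers}, with $p=T\lfloor n/2\rfloor$. Here $\Sigma=\R^n$ with $n\ge2$. A verifier says YES if an affine function of the last step is nonnegative.
\item {\it ReLU verifiers}, with $p=Tn$. Here $\Sigma=\R^n$ with $n\ge1$. The affine function is replaced by a fully connected ReLU network of fixed architecture, with at least one hidden layer and all hidden widths at least two.
\end{itemize}
All three have finite VC dimension; see \cite{BHLM19} for the third. In the last two families, our upper bounds hold unchanged if the last step is replaced by any fixed embedding of the problem and the prefix into $\R^n$.

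\begin{theorem}\label{thm:natural}
Each of these families has retry exponent exactly $p$. Moreover, there are constants $c',C>0$, depending only on the family, such that the following hold for all $\alpha\in(0,1)$.
\begin{enumerate}
\item[(a)] If $\gamma\le c'\alpha^p$, then $(\gamma,\alpha)$ is achievable for every base prover with $\frac C\alpha\ln\frac2\alpha$ examples. For a subclass of size $N$, $\frac C\alpha\ln(2N)$ examples also suffice.
\item[(b)] If $\gamma>\alpha^p$, there are subclasses of arbitrarily large size $N$, and base provers, for which achieving $(\gamma,\alpha)$ requires $\Omega(N)$ examples. The implied constant depends only on $\gamma$, $\alpha$ and the family. For the last two families, the base prover is uniform over the traces on a finite set of steps.
\end{enumerate}
\end{theorem}

We use two results about $M$ hyperplanes in general position in $\R^n$, for fixed $n$ and $1\le r\le M$. Call a closed, possibly unbounded, full-dimensional simplex \emph{good} if its interior meets at most $M/r$ of the hyperplanes.
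\begin{itemize}
\item {\it Cutting lemma} \cite{CF90}. The space $\R^n$ is covered by $O(r^n)$ good simplices.
\item {\it Shallow cutting lemma} \cite{Mat92}. For $n\ge2$, the points that lie strictly above at most $k$ of the hyperplanes are covered by $O\big((1+kr/M)^{\lceil n/2\rceil}r^{\lfloor n/2\rfloor}\big)$ good simplices.
\end{itemize}

\begin{lemma}\label{lem:geometry}
Let $\mu$ be finitely supported on $\R^n$, let $K$ be a random subset of $\R^n$ with finitely many values, and let $a\in(0,1)$. Suppose $\Pr[y\notin K]\le a$ for each $y\in\supp\mu$. Then there is $P\subseteq\supp\mu$ with $\Pr[P\not\subseteq K]\le4a$ such that:
\begin{enumerate}
\item[(i)] $\mu(P)=\Omega_n(a^{\lfloor n/2\rfloor})$, if $n\ge2$ and $K$ is always a closed halfspace;
\item[(ii)] $\mu(P)=\Omega_{n,L}(a^n)$, if $K$ is always a Boolean combination of $L$ closed halfspaces.
\end{enumerate}
Here $\emptyset$ and $\R^n$ count as halfspaces.
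\end{lemma}

\begin{proof}
The claim is trivial for $a\ge1/4$. Otherwise, approximate the law of $K$ within total variation distance $a/4$ by a rational law. It then suffices to prove the bound $3a$ when $a<1/3$ and $K$ is uniform on a list of $M$ sets, with $M$ as large as we like. Only the intersections of the halfspaces with $\supp\mu$ matter. So we may move them until they are proper, are in general position, and have no support point on their boundaries.

(i) Choose the origin at a generic point very close to a support point, and discard the at most $aM$ halfspaces that miss it. At least $2M/3$ remain, and each has the form $\langle w,y\rangle\le1$. After a reflection, the points with $y_n>0$ have mass at least $1/2$. Map each such point to
\[
z=(y_1/y_n,\dots,y_{n-1}/y_n,-1/y_n).
\]
Then $\langle w,y\rangle>1$ if and only if $z_n>-w_n-\sum_{i<n}w_iz_i$. So each image lies above at most $aM$ of the corresponding hyperplanes. The shallow cutting lemma with $r=1/a$ covers the images by $O(a^{-\lfloor n/2\rfloor})$ good simplices. Let $P$ be the set of points mapped into the heaviest one. At most $aM$ hyperplanes meet its interior. Each of the others has the whole image of $P$ on one side, and at most $aM$ lie below it. Together with the discarded ones, at most $3aM$ halfspaces fail to contain $P$.

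(ii) Apply the cutting lemma to all $LM$ boundaries with $r=L/a$. Let $P$ be the set of support points in the heaviest simplex. At most $aM$ of the sets have a boundary that meets its interior. Each other set contains all of $P$ or none of it, and at most $aM$ contain none.
\end{proof}

The lower bounds come from the following structure. A \emph{$(k,t,q)$-grid} on a problem $x$ consists of distinct traces $\tau_y$, indexed by the arrays $y\in[q]^{t\times k}$, and verifiers $h_{j,v}$ for $j\in[k]$ and $v\in[q]$. We require that $h_{j,v}$ reject $\tau_y$ if and only if $v$ occurs in column $j$ of $y$.

\begin{lemma}\label{lem:grid}
Suppose $H$ has a $(k,t,q)$-grid for every $q$. Then $\kappa(H)\ge kt$. If $\gamma>\alpha^{kt}$ and the base prover is uniform on the grid, then achieving $(\gamma,\alpha)$ for its $kq$ verifiers takes $\Omega(q)$ examples as $q\to\infty$.
\end{lemma}

\begin{proof}
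Let $\mu$ and $\nu$ be uniform on the grid, so that $b\le t/q$. Given a set $A$ of grid traces, let $a_j$ be the fraction of values that occur in column $j$ of some member of $A$. Then $\ex(A)=\frac1k\sum_ja_j$, and by the AM--GM inequality,
\[
\mu(A)\le\prod_ja_j^t\le\ex(A)^{kt}.
\]
Letting $q\to\infty$ gives $\rho_H(\beta,a)\le a^{kt}$ for all $\beta$ and $a$. For the second claim, fix $\eta$ with $a:=((1-\eta)\gamma)^{1/(kt)}>\alpha$. Lemma \ref{lem:lower} forces $\alpha+(m+1/\eta)t/q\ge a$, so $m\ge(a-\alpha)q/t-1/\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:natural}]
{\it Upper bounds.} We prove \eqref{eq:rect} with exponent $p$. This gives $\kappa\le p$ on letting $\alpha\to0$, and gives (a) by Lemma \ref{lem:upper}. Put $a=\alpha/(4T)$ and take a configuration with $b\le a/2$. The set $A_0$ of traces that are rejected with probability at most $a$ has mass at least $1/2$.

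For sliding-window verifiers, $C_h(x)$ is an intersection of $T$ halfspaces in $\R^T$. Let $K$ be a uniformly random one of them, for $h\sim\nu$. Lemma \ref{lem:geometry}(i), applied to $\mu$ conditioned on $A_0$, gives a set of mass $\Omega(a^{\lfloor T/2\rfloor})$ and exposure at most $4aT=\alpha$.

For the other two families, let $K\subseteq\R^n$ be the set of steps to which $h\sim\nu$ says YES. In the linear case it is a halfspace. For a network, fixing an activation pattern makes each unit's input, and the output, an affine function. The signs of all these functions, over all patterns, determine the true pattern layer by layer and then the decision. So $K$ is a Boolean combination of $L$ halfspaces, with $L$ depending only on the architecture.

For $t=1,\dots,T$, apply Lemma \ref{lem:geometry} to the law of the $t$th step under $\mu$ conditioned on $A_{t-1}$. Let $A_t$ consist of the traces in $A_{t-1}$ whose $t$th step lies in the resulting set $P$. Then $\ex(A_T)\le4aT=\alpha$ and $\mu(A_T)=\Omega(a^p)$.

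{\it Lower bounds.} By Lemma \ref{lem:grid}, it suffices to find grids with $kt=p$. For ReLU verifiers, use the steps $y\in[q]^n$ and the functions $|y_j-v|-\frac12$, which need two hidden units. They form an $(n,T,q)$-grid.

For linear verifiers, let $k=\lfloor n/2\rfloor$. Use the steps $(y_1,y_1^2,\dots,y_k,y_k^2)$ with $y\in[q]^k$, padded with a zero if $n$ is odd. The functions $(y_j-v)^2-\frac12$ are affine in the step and give a $(k,T,q)$-grid.

For sliding-window verifiers, let $k=\lfloor T/2\rfloor$. Choose disjoint sets $U_1,\dots,U_k\subseteq[\frac14,\frac12]$ of size $q$. Choose $0<\theta<\frac1{16}$ smaller than every squared distance between distinct points of their union. Use the traces $(u_1,u_1^2,\dots,u_k,u_k^2)$ with $u_j\in U_j$, followed by $\frac12$ if $T$ is odd. For $v\in\bigcup_jU_j$, let $h_v$ say YES to a step $s$ that follows a step $s'$ if
\[
s-2vs'+v^2-\theta\ge0.
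\]
At odd positions $0\le s'\le\frac14\le s$, so the test passes. At position $2j$ it reads $(u_j-v)^2\ge\theta$. So for $v\in U_j$, the verifier $h_v$ rejects exactly when $u_j=v$. This is a $(k,1,q)$-grid.
\end{proof}

\subsection{Which exponents occur}

The \emph{rejection graph} of $H$ on $x$ is the bipartite graph that joins each verifier to the traces it rejects. We say that $H$ \emph{omits} a graph $F$ if none of its rejection graphs contains $F$ as an induced subgraph. The classical condition for learning with one-sided error is to omit a matching. For a finite exponent, omitting any forest is enough, whereas finite VC dimension is not.

\begin{theorem}\label{thm:forest}
Let $F$ be a finite bipartite graph. If $F$ is a forest, then every class that omits $F$ has $\kappa<\infty$. Otherwise, some class with $T=1$ and VC dimension at most two omits $F$ and has $\kappa=\infty$.
\end{theorem}

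\begin{proof}
{\it Forests.} Scott, Seymour and Spirkl \cite{SSS23} prove that for every forest $F'$ there is $\xi\in(0,1)$ with the following property. Every finite bipartite graph with edge density at most $1/2$ and no induced $F'$ has an independent set containing at least a fraction $\xi$ of each side.

Let $F'$ be $F$ with a new leaf attached to every vertex. No two vertices of $F'$ have the same neighborhood. Take a configuration with rational weights and $b\le1/2$. Replace each trace and each verifier by a number of copies proportional to its weight. An induced $F'$ in the resulting graph cannot use two copies of one vertex, so there is none. Hence the configuration has a set of mass at least $\xi$ and exposure at most $1-\xi$. Approximating arbitrary weights by rational ones gives $\rho_H(1/4,1-\xi)\ge\xi$.

{\it Graphs with a cycle.} Let $F$ have a cycle of length $2\ell$. We thin a grid by the standard random deletion method. Fix $k\ge2$ and let $q\to\infty$. Take $M=\lceil q\ln q\rceil$ steps, each with an independent uniform label $y\in[q]^k$. Let $h_{j,v}$ reject the steps with $y_j=v$.

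For a set $J$ of these $kq$ verifiers, a given step has all its rejectors in $J$ with probability at most $(|J|/kq)^k$. By Hoeffding's inequality and a union bound over the $2^{kq}$ sets, with probability $1-o(1)$ the fraction of such steps is at most $(|J|/kq)^k+(\ln q)^{-1/3}$ for every $J$. The expected number of cycles of length $2i$ in the rejection graph is at most $M^i(kq)^iq^{-2i}=(kM/q)^i$, which is $o(M)$ for fixed $i$. So, for some outcome, deleting $o(M)$ steps destroys all cycles of length at most $2\ell$. The uniform configuration on what remains has $b=1/q$ and satisfies $\mu(A)\le\ex(A)^k+o(1)$, uniformly in $A$.

Place these structures, for all $k$ and all large $q$, on separate problems. Each verifier accepts everything outside its own structure. The resulting class omits $F$. It has $\rho_H(\beta,\alpha)\le\alpha^k$ for every $k$, so $\kappa=\infty$. No two inputs have two common rejectors, since there is no $4$-cycle. Hence no three inputs are shattered.
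\end{proof}

By Theorem \ref{thm:main}(a), no sample size guarantees any positive completeness with any positive success probability for this class. At the other extreme, we recall the usual leave-one-out analysis of the closure algorithm (cf.\ \cite{HSW90,Han24}).

\begin{lemma}\label{lem:closure}
Let $s\ge1$, and suppose $H$ has no $(1,1,s+1)$-grid on $x$. For every integer $r\ge1$, every configuration on $x$ has a set of mass at least $1-3s/(r+1)$ and exposure at most $3rb$.
\end{lemma}

\begin{proof}
Draw $r$ traces from $\mu$. Let $A$ be their closure, that is, the intersection of the sets $C_h(x)$ that contain them all. Then $\E\ex(A)\le rb$. Among $r+1$ traces, each one that lies outside the closure of the others has a verifier that rejects it and no other. These traces and verifiers form a grid, so there are at most $s$ of them. By symmetry, $\E\mu(Y\setminus A)\le s/(r+1)$. Apply Markov's inequality to both quantities.
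\end{proof}

\begin{theorem}\label{thm:spectrum}
The retry exponents of classes of finite VC dimension are exactly $\{0\}\cup[1,\infty]$.
\end{theorem}

\begin{proof}
If $H$ has $(1,1,q)$-grids for all $q$, then $\kappa\ge1$ by Lemma \ref{lem:grid}. Otherwise Lemma \ref{lem:closure} gives $\rho_H(1/(6r),1/2)\to1$ as $r\to\infty$, so $\kappa=0$. Finite classes have exponent $0$. Theorem \ref{thm:natural} gives every positive integer, and Theorem \ref{thm:forest} gives $\infty$. The remaining values are constructed in Appendix \ref{app:real}.
\end{proof}

\section{Discussion}

Letting the prover retry avoids the linear lower bound for trustable verification in a precise range. It saves little for worst-case finite classes. For linear and neural verifiers it restores the ordinary PAC sample complexity, once the retry overhead reaches order $\alpha^{-\kappa}$, and no amount of data lowers that exponent. Since $\kappa$ grows linearly with the trace length, the overhead is exponential in $T$ even for a linear threshold on two consecutive steps.

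Our results are statistical. We make no claim about running time, and the learner of Lemma \ref{lem:upper} comes from the minimax theorem. We have not optimized the dependence on $\delta$ in Theorem \ref{thm:finite-upper}, or the dependence of the constants in Theorem \ref{thm:natural} on $T$ and $n$. It would be interesting to know how quickly the exponent falls when the learner may also ask an expert about a few traces.

\appendix
\section{Non-integer Exponents}\label{app:real}

Every non-integer $p>1$ is a sum of $\lfloor p\rfloor$ numbers in $(1,2)$. So the following two lemmas complete the proof of Theorem \ref{thm:spectrum}.

\begin{lemma}
If $H_1$ and $H_2$ are VC classes over the same $\Sigma$ with exponents $\kappa_1,\kappa_2\in(0,\infty)$, then some VC class over $\Sigma$ has exponent $\kappa_1+\kappa_2$.
\end{lemma}

\begin{proof}
Let problems be pairs of problems, and let traces be concatenations of traces. The verifier $(h_1,h_2)$ checks the first part with $h_1$ and the second with $h_2$. The VC dimension of this class $H$ is at most the sum of the two VC dimensions.

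The product of two configurations with rejection rates at most $\beta/2$ has rate at most $\beta$. Both projections of a set of exposure at most $\alpha$ have exposure at most $\alpha$. So $\rho_H(\beta,\alpha)\le\rho_{H_1}(\beta/2,\alpha)\,\rho_{H_2}(\beta/2,\alpha)\le\alpha^{\kappa_1+\kappa_2}$.

Conversely, let $p_i>\kappa_i$, and take $c_i$ from Lemma \ref{lem:amplify}. Suppose $b\le c_1c_2\alpha^{p_1+1}$. Restrict the first part of the trace to a set of mass at least $c_1\alpha^{p_1}$ and exposure at most $\alpha$. After conditioning on this set, the rejection rate is at most $c_2\alpha$, so we can restrict the second part in the same way. The result has mass at least $c_1c_2\alpha^{p_1+p_2}$ and exposure at most $2\alpha$. Letting $\alpha\to0$ gives $\kappa(H)\le p_1+p_2$.
\end{proof}

\begin{lemma}
For every $p\in(1,2)$, some class with $T=1$, $\Sigma=\mathbb N$ and VC dimension at most two has exponent $p$.
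\end{lemma}

\begin{proof}
{\it Construction.} Write $p=2/(1+\lambda)$ with $\lambda\in(0,1)$. Let $V=\{\pm1\}^n$ and $N=2^n$. A \emph{noisy pair} $(u,v)$ has $u$ uniform on $V$ and, independently for each $i$, $v_i=u_i$ with probability $(1+\lambda)/2$. The small-set expansion theorem \cite[Section 9.5]{OD14} states that $\Pr[u,v\in J]\le(|J|/N)^p$ for every $J\subseteq V$.

Draw $nN$ independent noisy pairs. Put $C=\lceil4/(p-1)\rceil$ and $\theta=n^{-2/(p-1)}$. With probability $1-o(1)$ as $n\to\infty$, the following hold.
\begin{enumerate}
\item[(P1)] For every $J$, the fraction of pairs inside $J$ is at most $(|J|/N)^p+n^{-1/2}$.
\item[(P2)] Every nonempty $J$ with $|J|\le\theta N$ contains fewer than $C|J|$ pairs.
\end{enumerate}
Indeed, by Hoeffding's inequality, (P1) fails with probability at most $2^Ne^{-2N}$. For (P2), a fixed set of size $s=zN$ with $z\le\theta$ contains at least $Cs$ pairs with probability at most
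\[
(enz^{p-1}/C)^{Cs}\le z^{(p-1)Cs/2}\le z^{2s}.
\]
There are at most $(e/z)^s$ such sets, and $\sum_{s\ge1}(e\theta)^s=o(1)$.

Delete the pairs with $|\langle u,v\rangle/n-\lambda|>n^{-1/4}$, and those with an endpoint that lies in more than $4n$ pairs. Each vertex lies in at most $2n$ pairs in expectation, so by Chernoff bounds the expected fraction deleted is $o(1)$. For each large $n$, fix an outcome that satisfies (P1) and (P2) and loses a fraction $o(1)$ of its pairs. Call the remaining multigraph $G_n$.

Introduce a problem $x_n$, and identify the edges of $G_n$ with distinct steps. For each vertex $w$ there is a verifier, also called $w$. It rejects the edges at $w$ on the problem $x_n$ and accepts everything else. Let $H$ consist of these verifiers, for all $n$. Each input has at most two rejectors, so the VC dimension is at most two.

{\it The exponent is at least $p$.} The uniform configuration on $G_n$ has $b=2/N$. By (P1), it satisfies $\mu(A)\le\ex(A)^p+o(1)$. So $\rho_H(\beta,\alpha)\le\alpha^p$ for all $\beta$ and $\alpha$.

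{\it The exponent is at most $p$.} Let $Z,Z'$ be standard Gaussians with correlation $\lambda$. For large $t$, put $Q=\Pr[Z\ge t]$, $R=\Pr[Z\ge t,Z'\ge t]$ and $\alpha=4Q$. As $t\to\infty$, we have $\ln Q\sim-t^2/2$ and $\ln R\sim-t^2/(1+\lambda)$. So it suffices to prove, for each such $t$, that $\rho_H(\beta,\alpha)\ge R/(27C)$ for some $\beta>0$.

For any fixed $n_0$, only finitely many verifiers reject anything on the problems $x_n$ with $n\le n_0$. Lemma \ref{lem:closure} handles these problems once $\beta$ is small. So consider a configuration on $x_n$, with $n$ large in terms of $t$ and with $b\le\alpha/8$. Keep only the steps that are rejected with probability at most $\alpha/4$; they have mass at least $1/2$. Put $L=(4n+1)/\theta$. Call a vertex $w$ \emph{heavy} if $\nu(w)>L/N$, and \emph{light} otherwise. One of the following three kinds of kept steps has mass at least $1/6$.

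\emph{Steps that are not edges of $G_n$.} These have exposure zero, and we take all of them.

\emph{Edges with a heavy endpoint.} The heavy vertices and their neighbors number at most $(4n+1)N/L=\theta N$. By (P2), we can repeatedly remove from this set a vertex with fewer than $2C$ edges to the rest, orienting those edges away from it. So the edges of this kind split into $2C$ classes, each with distinct tails. Take a class of mass at least $1/(12C)$, and list it so that edges with the same head are consecutive.

Give each edge the weight $\nu(\text{tail})$, and add $\nu(\text{head})$ if it is the first edge with that head. Each weight is at most $\alpha/4$, and the total is at most $2$. Greedily cut the list into blocks of weight at most $\alpha/2$. All blocks but the last have weight above $\alpha/4$, so there are at most $9/\alpha$ of them. The weight of a block accounts for all its endpoints except possibly its first head. Thus each block has exposure at most $3\alpha/4$, and some block has mass at least $\alpha/(108C)\ge R/(27C)$.

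\emph{Edges with two light endpoints.} Let $\zeta$ be a standard Gaussian vector in $\R^n$. Let $J$ be the set of light $w$ with $\langle w,\zeta\rangle\ge t\sqrt n$, and let $A$ be the set of edges of this kind inside $J$. Then $\ex(A)\le\nu(J)$. Fix an edge $uv$ of this kind. The following estimates are uniform in the edge as $n\to\infty$ with $t$ fixed.

Since $\langle u,v\rangle/n\to\lambda$, we have $\Pr[uv\in A]=R+o(1)\ge R/2$. If $|\langle w,u\rangle|$ and $|\langle w,v\rangle|$ are both at most $n^{3/4}$, then $\Pr[w\in J\mid uv\in A]=Q+o(1)$, by continuity of Gaussian probabilities in the covariance. By Hoeffding's inequality, the other light vertices have total $\nu$-measure at most $4Le^{-\sqrt n/2}=o(1)$. Hence $\E[\nu(J)\mid uv\in A]\le2Q$, and so $\Pr[\nu(J)\le\alpha\mid uv\in A]\ge1/2$. Summing over the edges,
\[
\E\big[\mu(A)\,\mathbb I[\nu(J)\le\alpha]\big]\ge\frac16\cdot\frac R2\cdot\frac12.
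\]
So some outcome has exposure at most $\alpha$ and mass at least $R/24\ge R/(27C)$.
\end{proof}

\end{document}
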